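# Changing the norm does not make approximation by neural networks continuous

Claude

*Autonomous unpublished manuscript*

**Abstract**

Best approximation by one-hidden-layer networks is known to be discontinuous in spaces that are strictly convex and have strictly convex duals. We ask whether some other norm restores continuity, and show that for the standard units none does. We assume only that norm convergence implies convergence of distributions and that the units depend continuously, or smoothly, on their parameters. For Heaviside and ReLU networks with at least six units, continuous approximation loses a factor of at least $3^{1/3}$ in every such norm. No finite factor suffices for two or more hyperbolic tangent units, for nine or more Gaussians, or, with at least three inputs, for nine or more perceptrons with any smooth non-polynomial activation.

*Keywords:* Nonlinear approximation; One-hidden-layer neural networks; Continuous selection; Near-best approximation; Renorming; Ridge functions

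## 1. Introduction

A nonlinear family that behaves badly in one norm may behave well in another. Matrices of bounded rank have no continuous best approximation in the Frobenius norm, but they have one in the spectral norm. Livshits [8] showed that in the uniform norm, piecewise linear functions with a given number of free knots admit continuous approximations arbitrarily close to the best.

Kainen, Kůrková and Vogt [5] studied the set $span_n\,G$ of functions computed by networks with $n$ hidden units from a family $G$. They proved that for typical units it has no continuous best approximation in $\mathscr L_p$, $1<p<\infty$. Near-best approximation was studied further in [6,7], and Christof and Kowalczyk [4] extended the result to deep networks. These theorems on networks use the shape of the unit ball: if a Banach space and its dual are strictly convex, a set with a continuous best approximation must be convex. They leave open $\mathscr L_1$, the uniform norm, and norms designed to suit the network. Alimov and Tsar'kov [1] showed that a non-trivial finite union of planes is not a Chebyshev set in any norm. Without strict convexity, however, non-uniqueness does not prevent continuity.

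In this paper we ask whether there is *any* norm in which approximation by a given type of network is continuous. For networks of more than a few units, the answer is negative for each of the three examples in [5] (Heaviside, hyperbolic tangent and Gaussian units) and for ReLU. With at least three inputs it is negative for every smooth non-polynomial activation. No convexity, smoothness, symmetry or completeness of the norm is assumed.

For smooth units the conclusion is stronger than the cited results even in $\mathscr L_2$. It is observed in [5] that, for finite unions of subspaces, continuity can be recovered by allowing a large multiple of the best error. We show that for the smooth networks themselves no multiple is large enough. This is not a consequence of non-closedness or of unstable parameters, both studied in [10]. We allow values in the closure, and we require continuity only of the approximating function.

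Section 2 fixes the setting. Section 3 gives two obstructions that apply in every normed space. Section 4 finds them in neural networks, and Section 5 discusses the scope of the results.

## 2. Preliminaries

Let $X$ be a real normed linear space. A non-empty set $Z\subseteq X$ is a *cone* if $aZ=Z$ for all $a>0$. We write $\|f-Z\|$ for the distance from $f$ to $Z$ and $[f,h]$ for a closed segment. For $C\ge1$ and $\varepsilon\ge0$, a *$(C,\varepsilon)$-approximation* is a map $\phi:X\to \operatorname{cl}Z$ with
$$\|f-\phi(f)\|\le C\|f-Z\|+\varepsilon\qquad(f\in X).$$
Let $\kappa(Z)$ be the infimum of those $C$ for which a continuous $(C,\varepsilon)$-approximation exists for some $\varepsilon$, with $\inf\emptyset=\infty$. If $\kappa(Z)>1$, there is no continuous best approximation, nor any continuous map within an additive constant of the best error.

Throughout, $\Omega$ is a non-empty open subset of $\mathbb R^d$. A *function space* is a normed linear space of distributions on $\Omega$ in which $f\mapsto\langle f,\eta\rangle$ is continuous for every test function $\eta$. For a family $G=\{g(\cdot,a)\}\subseteq X$, the set $span_n\,G$ consists of the linear combinations of at most $n$ members of $G$. The family is *continuous* (resp. *smooth*) *in $X$* if $a\mapsto g(\cdot,a)$ is continuous (resp. $C^\infty$) as a map into $X$. Derivatives taken in $X$ agree with those taken in the sense of distributions. Perceptrons with a locally integrable activation $\psi$ form the family $G_\psi=\{\psi(v\cdot x+b):v\in\mathbb R^d,\ b\in\mathbb R\}$.

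These hypotheses are mild. Suppose that $\Omega$ lies in a closed cube $Q$, that $X$ contains the restrictions of smooth functions, and that its norm on them is dominated by some $C^r(Q)$ norm. Then every jointly smooth $g(x,a)$ gives a family that is smooth in $X$. This covers $\mathscr L_p$ for $1\le p\le\infty$, $C(\overline\Omega)$, Sobolev and Hölder spaces, $BV$, and all their equivalent renormings. For bounded $\Omega$, Heaviside units with $v\neq0$ are continuous in $\mathscr L_p$, $p<\infty$. ReLU units are continuous there and in $C(\overline\Omega)$.

Two examples show that non-convexity alone cannot decide our question.

First, let $G$ be linearly independent, and norm $span\,G$ by the largest absolute coefficient. Shrinking all coefficients towards zero by the $(n+1)$st largest absolute value is a continuous best approximation from $span_n\,G$.

Second, let $\psi(s)=s^2$. Then $span_n\,G_\psi$ corresponds to the symmetric matrices of order $d+1$ and rank at most $n$. The same shrinking, applied to eigenvalues, is a continuous best approximation in the spectral norm. Here the family is even smooth in a function space.

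We shall use the following fact, which follows by applying biorthogonal functionals.

**(W)** *Suppose $y_{i,r}\to y_i$ as $r\to\infty$, as distributions or in a finite-dimensional space, with $y_1,\dots,y_n$ linearly independent. If $\sum_i w_{i,r}y_{i,r}$ converges, then the weights $w_{i,r}$ converge.*

## 3. Obstructions that do not depend on the norm

A continuous near-best approximation makes $Z$ well connected inside balls. This principle is known (see [6,11]), and we need it in the following form.

**Lemma 3.1.** *Let $Z$ be a cone, $C>\kappa(Z)$ and $\varepsilon>0$. There is a continuous $\phi:X\to\operatorname{cl}Z$ such that, for all $z,f\in X$ and $y\in[z,f]$,*
$$\|\phi(y)-f\|\le C\|z-f\|+C\|z-Z\|+\varepsilon .$$

**Proof.** Replacing $\phi$ by $a\phi(\cdot/a)$ multiplies the additive error by $a$, so a continuous $(C,\varepsilon)$-approximation exists. It satisfies $\|\phi(y)-y\|\le C\|y-z\|+C\|z-Z\|+\varepsilon$. Add $\|y-f\|$. □

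The first obstruction consists of two sheets of $Z$ that are much closer to each other than to any place where they might join.

**Theorem 3.2.** *Let $Z\subseteq X$ be a cone, $T$ a bounded linear map from $X$ to a normed space $W$, $U$ a closed Euclidean ball with center $u_0$, and $m$ a positive integer. Suppose that for all small $t>0$ there are $f_t,h_t\in Z$ and a continuous $F_t:U\to W$, with $F_t(u_0)=Tf_t$, such that*

(a) *$\|f_t-h_t\|=O(t^{m+1})$ and $Th_t\notin F_t(U)$;*

(b) *each point of $F_t(\operatorname{int}U)$ has a neighborhood whose intersection with $T(Z)$ lies in $F_t(U)$;*

(c) *$\|F_t(u)-F_t(u_0)\|\ge ct^m$ for $u\in\partial U$, where $c>0$ is independent of $t$.*

*Then $\kappa(Z)=\infty$.*

**Proof.** Suppose $C>\kappa(Z)$, fix $t$, and take $\phi$ from Lemma 3.1. Since $F_t(U)$ is compact, (b) also holds for the closure of $T(Z)$. The path $s\mapsto T\phi((1-s)f_t+sh_t)$ lies in that closure. For small $\varepsilon$ it starts in $F_t(U)$, by (b), and ends outside $F_t(U)$, by (a). By (b), its last point in $F_t(U)$ belongs to $F_t(\partial U)$. Hence
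$$ct^m\le\|T\|\,(C\|f_t-h_t\|+\varepsilon).$$
Letting $\varepsilon\to0$ and then $t\to0$ contradicts (a). □

The next lemma supplies condition (c).

**Lemma 3.3.** *Let $E_t(\theta)\in W$ be smooth in $(t,\theta)$ near $(0,\theta_0)$, with expansion*
$$E_t(\theta)=\sum_{j=0}^m t^jJ_j(\theta)+O(t^{m+1}),\qquad m\geq1,$$
*where $J_j$ takes values in a finite-dimensional subspace $W_j$. Let $H(\zeta)\in W$ be smooth near $0$ in a Euclidean space, with $H'(0)$ injective and of range $W'$. Suppose that the sum $W_0+\dots+W_m+W'$ is direct and that $\theta_0$ is isolated in its fiber under $J=(J_0,\dots,J_m)$. Then*
$$F_t(\theta,\zeta)=E_t(\theta)+H(t^m\zeta)$$
*satisfies* (c) *on every sufficiently small ball $U$ centered at $(\theta_0,0)$.*

**Proof.** Uniformly on $U$,
$$F_t(\theta,\zeta)-F_t(\theta_0,0)=\sum_{j=0}^m t^j\bigl(J_j(\theta)-J_j(\theta_0)\bigr)+t^mH'(0)\zeta+O(t^{m+1}).$$
On a finite-dimensional direct sum, the norm is equivalent to the sum of the norms of the components. So for $t\le1$ the main term has norm at least a fixed positive multiple of
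$$t^m\Bigl(\sum_j\|J_j(\theta)-J_j(\theta_0)\|+\|H'(0)\zeta\|\Bigr).$$
The expression in parentheses is continuous and positive on $\partial U$. □

The second obstruction consists of four sheets that cross like four planes in general position through the origin of $\mathbb R^3$. Fix $z_0\in Z$. Call a bounded sequence $y=(y_r)$ in $X$ *tangent* to a set $S$ if $\|y_r-r(S-z_0)\|\to0$ as $r\to\infty$.

**Theorem 3.4.** *Let $Z$ be a cone, $Y$ a subset and $X_0$ a subspace of $X$, and let $z_0\in Z\cap Y$. Let $L_1,\dots,L_4$ be bounded linear maps from $X$ to a normed space $V$, with sum zero, and let $0\ne\nu\in V$. Suppose that*

(a) *whenever $s_1+\dots+s_4=0$, some $e\in X_0$ has $L_je=s_j\nu$ for all $j$;*

(b) *if $y$ is tangent to $Y$ and $e\in X_0$, then $y+e$ is tangent to $Y$;*

(c) *$y$ is tangent to $Z$ if and only if it is tangent to $Y$ and $\min_j\|L_jy_r\|\to0$.*

*Then $\kappa(Z)\ge3^{1/3}$.*

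**Proof.** Let $C>\kappa(Z)$. Since $r(Z-z_0)=Z-rz_0$, translation gives maps $\phi_r$ satisfying Lemma 3.1 for this set, with $\varepsilon=1/r$. For $I\subseteq\{1,2,3,4\}$, say that $y$ *lies on $I$* if it is tangent to $Y$ and $L_jy_r\to0$ for all $j\in I$. Say that $y$ is *within $\rho$ of $f$* if $\limsup\|y_r-f\|\le\rho$.

*Step 1: paths.* Let $I$ have one or two elements. Suppose that $y$ and $y'$ are within $\rho$ of $f\in X$ and that each lies on a non-empty subset of $I$. We construct paths from $y_r$ to $y_r'$ with the following property. Every sequence $x$ with $x_r$ on the $r$th path is tangent to $Y$, is within $C\rho$ of $f$, and has $\min_{j\in I}\|L_jx_r\|\to0$. As $x$ is arbitrary, these limits are uniform along the paths.

By (a), choose $e\in X_0$ with $L_je=0$ for $j\in I$ and $\|L_je\|>\|L_j\|(\|f\|+C\rho)$ for $j\notin I$. By (b) and (c), $y+e$ and $y'+e$ are tangent to $Z$. Apply $\phi_r(\cdot+e)-e$ to $[y_r,f]\cup[f,y_r']$. By Lemma 3.1 the image stays within $C\rho+o(1)$ of $f$, and its ends are within $o(1)$ of $y_r$ and $y_r'$. Complete the path by two short segments. For $x$ on these paths, $x+e$ is tangent to $Z$. Thus $x$ is tangent to $Y$ and $\min_j\|L_j(x_r+e)\|\to0$. By the choice of $e$, the minimum is eventually attained in $I$.

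*Step 2: a triangle.* Suppose that $y^1,y^2,y^3$ lie on $\{1\},\{2\},\{3\}$ respectively and are within $\rho$ of $f$. We find a sequence that lies on $\{1,2,3,4\}$ and is within $C^3\rho$ of $f$.

Step 1 with $I=\{i,j\}$, together with connectedness of the paths, gives $y^{ij}$ lying on $\{i,j\}$ and within $C\rho$ of $f$. Step 1 with $I=\{i\}$ joins $y^{ij}$ to $y^{il}$, within $C^2\rho$ of $f$, by paths on which $L_i\to0$. The three paths form a loop whose distance from $r(Z-z_0)$ tends to zero uniformly, by (c). Extend the loop over a triangle by segments to $f$, and compose with $\phi_r$. The resulting map stays within $C^3\rho+o(1)$ of $f$.

Let $K_j$ be the closed subset of the triangle on which this map has $\|L_j\|\le\varepsilon_r$. For suitable $\varepsilon_r\to0$, the four sets cover the triangle, and $K_i$ contains the $i$th side for $i\le3$. The sets $K_1$, $K_2$ and $K_3\cup K_4$ have a common point. Otherwise the normalized distances to them, used as barycentric coordinates, would map the triangle to its boundary and each side into itself, contrary to Brouwer's theorem. At the common point three of the $\|L_j\|$ are at most $\varepsilon_r$, so the fourth is at most $3\varepsilon_r$. The images of these points form the required sequence.

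*Step 3: amplification.* Call $(s,\rho)$ *attained* if, for each $j$ and each sign, some $y$ tangent to $Y$ and within $\rho$ of $0$ has $L_jy_r\to\pm s\nu$. Constant sequences in $X_0$ show that $(1,\rho_0)$ is attained for some $\rho_0$.

Suppose $(s,\rho)$ is attained. For $j\le3$ take such a sequence $y^j$ with $L_jy^j_r\to-s\nu$. Take $f\in X_0$ with $L_jf=s\nu$ for $j\le3$, so that $L_4f=-3s\nu$. Step 2 applies to the sequences $y^j+f$ and yields a sequence $y$. Then $y-f$ is tangent to $Y$, is within $C^3\rho$ of $0$, and has $L_4(y_r-f)\to3s\nu$. By symmetry in the indices and the sign, $(3s,C^3\rho)$ is attained.

Hence $3^N\|\nu\|\le\|L_1\|\,C^{3N}\rho_0$ for all $N$, and $C^3\ge3$. □

## 4. Application to neural networks

The applications of Theorem 3.2 share one scheme. The element $F_t(u)$ is a sum of $n$ terms, a few of which form the *cluster* $E_t(\theta)$. The other terms, the *spectators*, start with weight $1$ and fixed parameters, and $H(\zeta)$ is their sum after the weights and parameters are shifted by $\zeta$. The networks $f_t$ and $h_t$ have the same spectators and different clusters. We take first $U$ and then $t$ small enough.

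Call a sum of $n$ terms *rigid* if every sequence of $n$-term sums converging to it has a subsequence that can be written with weights and parameters converging to its own. For fixed $t$, the weights and parameters of $F_t(u)$ will be an invertible affine function of $u$. So condition (b) of Theorem 3.2 holds whenever every $F_t(u)$ is rigid.

Our first pair of clusters is an explicit real instance of a classical phenomenon: a general sum of nine sixth powers of linear forms in three variables has exactly two such representations (see [3]). Split the grid $\{0,1,2\}\times\{0,\dots,5\}$ into nine-point sets $P$ and $P'$ according as $i+j$ is even or odd. Put $\omega(i,j)=\binom2i\binom5j$.

**Lemma 4.1.** *Regard the grid as a subset of $\mathbb R^2\times\{0\}\subseteq\mathbb R^k$, $k\ge2$.*

(a) *$\sum_{p\in P}\omega(p)q(p)=\sum_{p\in P'}\omega(p)q(p)$ for every polynomial $q$ of degree at most $6$.*

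(b) *Polynomials of degree at most $3$ take arbitrary values on $P$.*

(c) *The map $(w_p,a_p)_{p\in P}\mapsto\bigl(\sum_pw_pa_p^\sigma\bigr)_{|\sigma|\le6}$, where $a_p\in\mathbb R^k$, is injective near $(\omega(p),p)_{p\in P}$.*

**Proof.** Write $(x,y)$ for the first two coordinates. The difference operator $\Delta_x^2\Delta_y^5$ annihilates polynomials of degree at most $6$, which gives (a).

Put $r_0=r_2=y(y-2)(y-4)$ and $r_1=(y-1)(y-3)(y-5)$. Let $e\in\{1,2\}$, and suppose $q(x,y)$ has degree at most $3e$ and vanishes to order at least $e$ on $P$. Then $q(i,y)=c\,r_i(y)^e$ for $i=0,1,2$, where $c$ is the coefficient of $y^{3e}$ in $q$. The coefficient of $y^{3e-1}$ is affine in $x$ and has values $-6ec,-9ec,-6ec$ at $x=0,1,2$. So $c=0$, and $\rho=x(x-1)(x-2)$ divides $q$.

For $e=1$ this gives $q\in\mathbb R\rho$, and $10-1=9$ proves (b). For $e=2$, the cubic $q/\rho$ vanishes on $P$, so $q\in\mathbb R\rho^2$. Since $28-1=27$, sextics take arbitrary values and gradients on $P$. The same holds in $\mathbb R^k$, on adding cubics multiplied by the remaining coordinates. The derivative of the map in (c) sends $(\dot w,\dot a)$ to the functional
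$$q\mapsto\sum_p\bigl(\dot w_p\,q(p)+\omega(p)\,\dot a_p\cdot\nabla q(p)\bigr)$$
on sextics. It is therefore injective, and (c) follows. □

**Theorem 4.2.** *Let $d\ge3$ and $n\ge9$, and let $X$ be a function space containing $G_\psi$. Suppose that, for some $v_0\ne0$ and $b$, the map $v\mapsto\psi(v\cdot x+b)\in X$ is smooth near $v_0$, and $(v_0\cdot\nabla)^{2n}\psi(v_0\cdot x+b)$ is not identically zero on $\Omega$. Then $\kappa(span_n\,G_\psi)=\infty$.*

In the spaces on bounded $\Omega$ listed in Section 2, it suffices that $\psi$ be smooth and non-polynomial on some open interval. Indeed, choose $b$ in the interval with $\psi^{(2n)}(b)\neq0$, and take $v_0$ small. This includes the logistic function, softplus, ELU, GELU and the sine.

**Proof.** Put $M=2n$, and choose a test function $\eta$ on which the stated derivative does not vanish. Let $W$ be the space of forms of degree $M$ in $\xi\in\mathbb R^d$, and define
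$$(Tf)(\xi)=\langle(\xi\cdot\nabla)^Mf,\eta\rangle .$$
Then $T$ is bounded and sends every unit with weight vector $v$ to a multiple of $(v\cdot\xi)^M$.

Identify $v_0^\perp$ with $\mathbb R^{d-1}$ and put $\gamma(a)=((v_0+a)\cdot\xi)^M$. For small $a$, the unit $\psi((v_0+a)\cdot x+b)$ is sent to $c(a)\gamma(a)$, with $c$ smooth and non-zero. Dividing the unit by $c(a)$ gives a smooth map $\hat g$ into $span_1\,G_\psi$ with $T\hat g=\gamma$.

Every form $q$ of degree $M$ defines a functional on $W$ taking $(v\cdot\xi)^M$ to $q(v)$. So every polynomial in $a$ of degree at most $M$ is a linear functional of $\gamma(a)$. In particular, the values of $\gamma$ at any $2n$ distinct points are linearly independent.

Take $m=6$ and
$$E_t(\theta)=\sum_{p\in P}w_p\gamma(ta_p),\qquad\theta_0=(\omega(p),p)_{p\in P}.$$
Place the spectators at $n-9$ distinct small non-zero points. Let $W_j$ be spanned by the partial derivatives of $\gamma$ of order $j$ at $0$. Polynomials of degree $6+2(n-9)\le M$ interpolate arbitrary derivatives of order at most $6$ at $0$ and of order at most $1$ at the spectators. So the corresponding derivatives of $\gamma$ are linearly independent. With Lemma 4.1(c), this verifies the hypotheses of Lemma 3.3.

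Let $f_t$ and $h_t$ be $\sum_P\omega(p)\hat g(tp)$ and $\sum_{P'}\omega(p)\hat g(tp)$, each increased by the values of $\hat g$ at the spectators. Taylor's formula in $X$ and Lemma 4.1(a) give $\|f_t-h_t\|=O(t^7)$. The points of $tP'$ do not occur in $F_t(u)$, so $Th_t\notin F_t(U)$.

It remains to show that $z=\sum_{j=1}^n w_j(v_j\cdot\xi)^M$ is rigid when all $w_j\ne0$ and the $v_j=v_0+a_j$ are distinct. Suppose
$$z_r=\sum_{i=1}^n w_{i,r}(v_{i,r}\cdot\xi)^M\to z .$$
We may assume that the $v_{i,r}$ are convergent unit vectors. Suppose some $v_j$ is proportional to none of their limits. Choose linear forms $\lambda_{i,r}\to\lambda_i$ with $\lambda_{i,r}(v_{i,r})=0$ and $\lambda_i(v_j)\ne0$. Choose also a form $q_0$ of degree $n$ that is non-zero at $v_j$ and vanishes at every other $v_l$. The functional defined by $q_0\prod_i\lambda_{i,r}$ annihilates $z_r$, but its limit does not annihilate $z$. This is a contradiction.

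Thus, after reordering, the $i$th term of $z_r$ is a multiple of $\gamma(a_{i,r})$ with $a_{i,r}\to a_i$. By (W) the weights converge to the $w_i$. Theorem 3.2 now applies. □

For the hyperbolic tangent, two units and one input are enough. The proof of rigidity clears denominators to obtain exponential sums. The same device is used by Bioli et al. [2] to describe limits of such networks.

**Theorem 4.3.** *Let $\tau=\tanh$, $d\ge1$ and $n\ge2$. If $G_\tau$ is smooth in a function space $X$, then $\kappa(span_n\,G_\tau)=\infty$.*

**Proof.** Let $T$ be the identity and $m=5$. Choose $b$ with $\tau(b)=s=1/\sqrt3$. The numbers $\tau_j=\tau^{(j)}(b)$ are
$$\tau_0=s,\quad\tau_1=\tfrac23,\quad\tau_2=-\tfrac43s,\quad\tau_3=0,\quad\tau_4=\tfrac{16}3s,\quad\tau_5=-\tfrac{64}9 .$$
Take spectators $\tau(x_1-i)$, $1\le i\le n-2$, and the cluster
$$E_t(\theta)=\sum_{i=1}^2w_i\tau(tv_i\cdot x+b_i).$$
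At $\theta_0$, let $w_1=w_2=1$, $v_1=v_2=(1,0,\dots,0)$ and $b_1=-b_2=b$. Then $J_j(\theta)$ is the homogeneous Taylor polynomial of degree $j$ of $E_1(\theta)$ at $x=0$.

Suppose that $\sum_i\bigl(c_i\tau(x_1-i)+\ell_i(x)\tau'(x_1-i)\bigr)$ is a polynomial, with each $\ell_i$ affine. Continue it to complex $x_1$. The infinitely many double poles on each vertical line force $\ell_i=0$, and the simple poles then force $c_i=0$. This gives the injectivity of $H'(0)$ and the direct sum in Lemma 3.3.

To see that $J'(\theta_0)$ is injective, we need linear independence of the Taylor polynomials of degree $5$ of
$$\tau(x_1\pm b),\qquad\tau'(x_1\pm b),\qquad x_l\,\tau'(x_1\pm b)\quad(1\le l\le d).$$
The terms with $l\ge2$ split off, and they are independent because $\tau'(x_1\pm b)=\tau_1\pm\tau_2x_1+\cdots$. The other six functions have the same span as the odd and even parts of $\tau(x_1+b)$, $\tau'(x_1+b)$ and $x_1\tau'(x_1+b)$. The $j$th derivatives of these three at $0$ form the row $(\tau_j,\tau_{j+1},j\tau_j)$. The rows $j=1,3,5$ have determinant $4\tau_1\tau_4\tau_5$, and the rows $j=0,2,4$ have determinant $-2\tau_2(\tau_0\tau_5+\tau_1\tau_4)$. Both are non-zero, so Lemma 3.3 applies.

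The two functions
$$\tau(y+b)+\tau(y-b)\qquad\text{and}\qquad2\sqrt6\,\tau\bigl(\sqrt{2/3}\,y\bigr)-\tfrac83\tau(y)$$
both equal $\frac43y-\frac{16}{135}y^5+O(y^7)$. With $y=tx_1$ they are the clusters of $f_t$ and $h_t$, so $\|f_t-h_t\|=O(t^7)$. On the complexified $x_1$-axis, $h_t$ has a purely imaginary pole and no $F_t(u)$ has one. This proves (a).

Each $F_t(u)$ has the form $z=\sum_{j=1}^nw_j\tau(\ell_j)$, with non-zero weights and distinct hyperplanes $\{\ell_j=0\}$. We show that such a sum is rigid. Let $z_r=\sum_iw_{i,r}\tau(\ell_{i,r})\to z$. Pass to a subsequence along which $\ell_{i,r}\to\ell_i^*$ for $i$ in a set $I$, while the other $\ell_{i,r}$ tend to infinity in norm and converge after normalization. Changing signs, we may assume that these normalized limits are negative on a closed ball $B\subset\Omega$. Then
$$Q_r=\prod_{i=1}^n(1+e^{2\ell_{i,r}})\longrightarrow Q=\prod_{i\in I}(1+e^{2\ell_i^*})$$
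in $C^\infty(B)$. Hence $Q_rz_r\to Qz$ as distributions inside $B$.

Choose a line through the interior of $B$ that crosses each hyperplane $\{\ell_j=0\}$ at a point lying on no different hyperplane of the form $\{\ell_i=0\}$ or $\{\ell_i^*=0\}$. Let $\partial$ denote differentiation in its direction. The function $Q_rz_r$ is a combination of at most $2^n$ exponentials. So it is annihilated by $p_r(\partial)$ for some polynomial $p_r$ of degree at most $2^n$ and norm one. A subsequential limit gives $p(\partial)(Qz)=0$ with $p\ne0$. Therefore $Qz$ is entire on the complexified line.

On that line, $z$ has poles vertically above each of the $n$ crossing points. These must be zeros of $Q$, and zeros of $Q$ lie only above points where some non-constant $\ell_i^*$ vanishes. Consequently $I$ contains all $n$ indices and, after reordering and changing signs, $\ell_i^*=\mu_i\ell_i$ with $\mu_i>0$. The functions $\tau(\mu_i\ell_i)$ have their poles on different vertical lines, so they are independent, and the weights converge by (W). Comparing poles in the limit shows that $\mu_i=1$ and that the limiting weights are the $w_i$. □

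For Gaussians on the line, the obstruction is a variant of Pearson's observation [9] that five moments need not determine a mixture of two normal densities.

**Theorem 4.4.** *Let $G=\{\exp(-b^2|x-v|^2):v\in\mathbb R^d,\ b>0\}$ be smooth in a function space $X$. If $d=1$ and $n\ge2$, or if $d\ge2$ and $n\ge9$, then $\kappa(span_n\,G)=\infty$.*

**Proof.** Up to positive factors, the units are $e^{-|x|^2}\exp(\alpha\cdot x+\beta|x|^2)$ with $\beta<1$. Let $T$ be the identity, and give the spectators distinct parameters $(\alpha,\beta)\ne(0,0)$. Exponentials of distinct polynomials without constant term are linearly independent over the polynomials. So $H'(0)$ is injective, and its range contains no non-zero polynomial multiple of $e^{-|x|^2}$. In both cases below, $h_t$ contains a unit absent from every $F_t(u)$, so $h_t\notin F_t(U)$.

For $d=1$, take $m=5$ and
$$E_t(\theta)=e^{-x^2}\sum_{i=1}^2w_i\exp(t\alpha_ix+t^2\beta_ix^2),$$
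with $w_i=\frac12$, $\alpha_i=\pm1$ and $\beta_i=0$ at $\theta_0$. Here $W_j=\mathbb R\,x^je^{-x^2}$. The functions $x^je^{\pm x}$, $j=0,1,2$, form a fundamental system for a differential equation of order six with constant coefficients. Their Taylor polynomials of degree $5$ are therefore independent, and $J'(\theta_0)$ is injective. Since
$$\cosh y=3e^{y^2/6}-2+O(y^6),$$
we may take $e^{-x^2}(3e^{t^2x^2/6}-2)$ as the cluster of $h_t$.

For $d\ge2$, put $y=(x_1,|x|^2)$ and $x'=(x_2,\dots,x_d)$. Take $m=13$ and
$$E_t(\theta)=e^{-|x|^2}\sum_{p\in P}w_p\exp(t^2a_p\cdot y+t^7\alpha_p\cdot x'),$$
with $w_p=\omega(p)$, $a_p=p$ and $\alpha_p=0$ at $\theta_0$. Apart from the factor $e^{-|x|^2}/j!$, the only coefficients that occur are
$$J_{2j}=\sum_pw_p(a_p\cdot y)^j\quad(j\le6),\qquad J_{7+2j}=\sum_pw_p(\alpha_p\cdot x')(a_p\cdot y)^j\quad(j\le3).$$
The functions $y^\sigma$ and $x_ly^\sigma$, $l\ge2$, are linearly independent, by parity in the $x_l$ and because the range of $y$ has interior points. So the sum in Lemma 3.3 is direct. If $J(\theta)=J(\theta_0)$ with $\theta$ near $\theta_0$, Lemma 4.1(c) determines the $w_p$ and $a_p$, and Lemma 4.1(b) then gives $\alpha_p=0$. Let $h_t$ be obtained by replacing $P$ with $P'$. Lemma 4.1(a) gives $\|f_t-h_t\|=O(t^{14})$.

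For rigidity, let $z=\sum_{j=1}^nw_je^{q_j}$ with non-zero weights and distinct $q_j$, and let $z_r=\sum_iw_{i,r}e^{q_{i,r}}\to z$. All exponents are taken without constant term. Choose a directional derivative $\partial$ for which the $\partial q_j$ are distinct. Let $D_{i,r}$ be the operator $\partial-\partial q_{i,r}$ divided by the norm of its coefficient vector. Along a subsequence, $D_{i,r}\to D_i=c_i\partial-\lambda_i\ne0$, with $c_i$ constant and $\lambda_i$ affine.

Each of these operators raises the degree of a polynomial coefficient of an exponential by at most one, and $D_{i,r}$ lowers the degree of a coefficient of $e^{q_{i,r}}$. Therefore
$$D_{n,r}^{2^{n-1}}\cdots D_{2,r}^2D_{1,r}\,z_r=0 .$$
The limiting product annihilates $z$, and hence, by independence, each $e^{q_j}$. But
$$D_i(pe^{q_j})=\bigl(c_i\partial p+(c_i\partial q_j-\lambda_i)p\bigr)e^{q_j}$$
is non-zero for every non-zero polynomial $p$ unless $\lambda_i=c_i\partial q_j$. So for each $j$ this equality holds for some $i$, and then $c_i\ne0$ and $\partial q_{i,r}\to\partial q_j$.

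Thus all $n$ sequences $\partial q_{i,r}$ converge, to distinct limits. Repeating the argument in $d$ independent generic directions shows that the $q_{i,r}$ converge to distinct polynomials. By (W) the weights converge, and by independence the limiting representation is that of $z$. □

Heaviside and ReLU units need not be smooth in $X$, so we use Theorem 3.4. Let $\psi_k(s)=s^k$ for $s\ge0$ and $\psi_k(s)=0$ for $s<0$. Thus $\psi_0$ is the Heaviside function and $\psi_1$ is ReLU. Let $\Pi_j$ denote the polynomials of degree less than $j$, with $\Pi_0=\{0\}$. For non-constant affine $\ell$,
$$\psi_k(\ell)-\ell^k=(-1)^{k+1}\psi_k(-\ell)\quad\text{a.e.}\tag{1}$$
In particular, $\Pi_{k+1}\subseteq span\,G_{\psi_k}$.

**Theorem 4.5.** *Let $d\ge1$, $0\le j\le k$ and $n\ge2(k-j+2)$. Let $X$ be a function space containing $G_{\psi_k}$, in which the units with $v\ne0$ form a continuous family. Then*
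$$\kappa(span_n\,G_{\psi_k}+\Pi_j)\ge3^{1/3}.$$

This covers Heaviside networks with $n\ge4$, ReLU networks with $n\ge6$, and ReLU networks with an output bias and $n\ge4$.

**Proof.** Write $\psi=\psi_k$, $Z=span_n\,G_\psi+\Pi_j$ and $V=\Pi_{k+1}/\Pi_j$. Choose distinct $\ell_i^0=x_1-c_i$, $1\le i\le n$, whose zero sets meet $\Omega$. By Vandermonde's determinant, any $k-j+1$ of the $(\ell_i^0)^k$ form a basis of the subspace of $V$ spanned by $x_1^j,\dots,x_1^k$.

Choose disjoint index sets $S_1,S_2$ of size $k-j+2$. Each carries a linear relation among the $(\ell_i^0)^k$ in $V$, unique up to scale and with no zero coefficient. Take generic multiples of these relations as weights $w_i^0$ on $S_1$ and $S_2$, and take generic weights elsewhere. Then all $w_i^0\neq0$, and $\sum_{i\in S}w_i^0(\ell_i^0)^k=0$ in $V$ precisely when $S$ belongs to
$$\mathscr S=\{\emptyset,\ S_1,\ S_2,\ S_1\cup S_2\}.$$

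Let $\theta=(w,\ell,A)$, where each $\ell_i$ is affine with $x_1$-coefficient $1$ and $A\in\Pi_{k+1}$. Put
$$N(\theta)=\sum_{i=1}^nw_i\psi(\ell_i)+A,\qquad\lambda_S(\theta)=A+\sum_{i\in S}w_i\ell_i^k\in V .$$
Let $\theta_0=(w^0,\ell^0,0)$, $z_0=N(\theta_0)$ and $Y=N(U)$, where $U$ is a small ball about $\theta_0$. By (1), $\lambda_S(\theta)=0$ implies $N(\theta)\in Z$.

Conversely, we claim that every point of $Z$ sufficiently near $z_0$ equals $N(\theta)$ with $\theta\in U$ and $\lambda_S(\theta)=0$ for some $S\in\mathscr S$. Let $z_r\in Z$ converge to $z_0$. Along a subsequence, each unit is constant, or its hyperplanes converge, or they leave every bounded set. The distribution
$$\partial_1^{k+1}z_0=k!\sum_iw_i^0\,\delta(x_1-c_i)$$
vanishes off the limiting hyperplanes, so these are exactly the $n$ hyperplanes $x_1=c_i$. After reordering, rescaling and passing to a further subsequence, the units are $\psi(\pm\ell_{i,r})$ with $\ell_{i,r}\to\ell_i^0$, and the minus signs occur on a fixed set $S$. By (1), $z_r=N(\theta_r)$ with $\lambda_S(\theta_r)=0$. Applying $\partial_1^{k+1}$ and (W) gives $w_r\to w^0$, and then $A_r\to0$. So $\theta_r\to\theta_0$ and $\lambda_S(\theta_0)=0$, which proves the claim.

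For each test function $\eta$, the substitution $x_1\mapsto\ell_i$ in the $i$th term shows that $\langle N(\theta),\eta\rangle$ is smooth in $\theta$. Applying $\partial_1^{k+1}$ to the distributional derivative of $N$ at $\theta_0$ in the direction $(\dot w,\dot\ell,\dot A)$ gives
$$k!\sum_i\bigl(\dot w_i\,\delta(x_1-c_i)+w_i^0\dot\ell_i\,\delta'(x_1-c_i)\bigr).$$
Since $\dot\ell_i$ does not involve $x_1$, this vanishes only if $\dot w=0$ and $\dot\ell=0$. The derivative is then $\dot A$, so it is injective. Hence finitely many test functions give a bounded linear map $\Lambda$ on $X$ with
$$\Lambda(N(\theta)-z_0)=\theta-\theta_0+O(|\theta-\theta_0|^2).$$
Put $L_S=\lambda_S'(\theta_0)\Lambda$. For $U$ small, $\theta\in U$ and $S\in\mathscr S$,
$$|\theta-\theta_0|\le K\|N(\theta)-z_0\|,\qquad\lambda_S(\theta)=L_S(N(\theta)-z_0)+O(|\theta-\theta_0|^2),\tag{2}$$
with $K$ constant.

We apply Theorem 3.4 to $L_\emptyset,\,-L_{S_1},\,-L_{S_2},\,L_{S_1\cup S_2}$, whose sum is zero. Let $\nu$ be the class of $x_1^k$, and let $X_0$ consist of the functions $e=\sum_i\dot w_i\psi(\ell_i^0)+\dot A$. For these,
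$$L_Se=\dot A+\sum_{i\in S}\dot w_i(\ell_i^0)^k .$$
Both $S_1$ and $S_2$ give sets of powers whose span contains $\nu$, so (a) holds.

If $y$ is tangent to $Y$, then $y_r=r(N(\theta_r)-z_0)+o(1)$ with $\theta_r\in U$. By (2), $\theta_r-\theta_0=O(1/r)$ and $r\lambda_S(\theta_r)=L_Sy_r+o(1)$. Adding $(\dot w,0,\dot A)/r$ to $\theta_r$ changes $rN(\theta_r)$ by $e+o(1)$, because the units are continuous in $X$. This gives (b).

If in addition $\min_S\|L_Sy_r\|\to0$, a change of size $o(1/r)$ in $A_r$ makes some $\lambda_S(\theta_r)$ vanish, so $y$ is tangent to $Z$. The other implication in (c) follows from the claim and (2). □

For a single unit the choice of norm can help. So the bound $n\ge2$ for $d=1$ in Theorem 4.4 is sharp.

**Proposition 4.6.** *Let $\Omega$ be bounded, $X=C(\overline\Omega)$, and $G$ the Gaussian family. Then $\kappa(span_1\,G)=1$.*

**Proof.** Put $Z=span_1\,G$, $\Delta(f)=\|f\|-\|f-Z\|$ and $A(f)=\{z\in Z:\|f-z\|<\|f-Z\|+1\}$. The set $A(f)$ contains every member of $Z$ lying between the pointwise minimum and maximum of finitely many of its elements. If $\Delta(f)>1$, then $0\notin A(f)$. In that case the elements of $A(f)$ have a common sign, and $A(f)$ contains their weighted geometric means, taken with that sign.

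On the open set $\{\Delta>1\}$, take a locally finite partition of unity subordinate to the sets $\{f:z\in A(f)\}$. Geometric means with these weights define a continuous $\phi_0$ with $\phi_0(f)\in A(f)$. Let $\chi:X\to[0,1]$ be continuous, zero where $\Delta\le2$ and one where $\Delta\ge3$. Then $\chi\phi_0$, extended by zero, is a continuous $(1,3)$-approximation. □

## 5. Discussion

The discontinuity found in [5] comes from the networks themselves and does not depend on the norm. For smooth units, distinct small clusters imitate each other to a higher order than any path between them can maintain. For Heaviside and ReLU units, identity (1) produces four sheets whose crossing no unit ball can accommodate. Both obstructions occur on bounded sets. By scaling, they also exclude the corresponding $(C,0)$-approximations defined only near zero.

Several hypotheses cannot be dropped. The quadratic example of Section 2 shows that Theorem 4.2 needs a condition excluding polynomials of low degree. Theorem 4.5 fails for $j=k+1$. Indeed, on an interval $span_n\,G_{\psi_1}+\Pi_2$ is the set of continuous piecewise linear functions with at most $n+1$ links, and Livshits's theorem [8] gives $\kappa=1$ in the uniform norm. So for ReLU networks with one input, an output bias and at least four units, a direct link from input to output decides whether a suitable norm exists.

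We have not determined whether Theorem 4.2 holds for $d=2$, or whether the constants $9$ and $3^{1/3}$ can be improved. Nor do our arguments settle the case $j=k+1$ with $d\ge2$, which includes Heaviside networks with an output bias.

## References

[1] A.R. Alimov, I.G. Tsar'kov, Chebyshev unions of planes, and their approximative and geometric properties, J. Approx. Theory 298 (2024) 106009.

[2] I. Bioli, I.C. Gonnella, C. Marcati, F. Pichi, Irreducible shallow tanh neural networks are a manifold, arXiv:2611.30553, 2026.

[3] L. Chiantini, G. Ottaviani, N. Vannieuwenhoven, On generic identifiability of symmetric tensors of subgeneric rank, Trans. Amer. Math. Soc. 369 (2017) 4021–4042.

[4] C. Christof, J. Kowalczyk, On the omnipresence of spurious local minima in certain neural network training problems, arXiv:2202.12262, 2022.

[5] P.C. Kainen, V. Kůrková, A. Vogt, Approximation by neural networks is not continuous, Neurocomputing 29 (1999) 47–56.

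[6] P.C. Kainen, V. Kůrková, A. Vogt, Geometry and topology of continuous best and near best approximations, J. Approx. Theory 105 (2000) 252–262.

[7] P.C. Kainen, V. Kůrková, A. Vogt, Continuity of approximation by neural networks in $L_p$ spaces, Ann. Oper. Res. 101 (2001) 143–147.

[8] E.D. Livshits, Stability of the operator of $\varepsilon$-projection to the set of splines in $C[0,1]$, Izv. Math. 67 (2003) 91–119.

[9] K. Pearson, Contributions to the mathematical theory of evolution, Philos. Trans. Roy. Soc. London A 185 (1894) 71–110.

[10] P. Petersen, M. Raslan, F. Voigtlaender, Topological properties of the set of functions generated by neural networks of fixed size, Found. Comput. Math. 21 (2021) 375–444.

[11] I.G. Tsar'kov, Continuous $\varepsilon$-selection, Sb. Math. 207 (2016) 267–285.
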